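\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\ccr}{\mathfrak r}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{A Short Proof of the Componentwise Lower Bound for\\ Sparse Robust Mean-Variance Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Akkaya, Yayla, \c{S}en and P{\i}nar that bounds from below the nonzero weights of an optimal $\ell_0$-penalized robust mean-variance portfolio. We prove it in a few lines, with a slightly better bound, from the superadditivity of the worst-case return and the triangle inequality. The proof needs no closed-form portfolios, optimality conditions or theory of local minimizers, and it extends to non-ellipsoidal uncertainty sets. A separate orthogonality argument gives a bound of the optimal order in the penalty parameter. For the return maximization model, one projection replaces the original case analysis and strengthens its conclusion.

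\medskip
\noindent\textbf{Keywords:} Robust portfolio selection, $\ell_0$-penalty, global minimizers, componentwise bounds

\medskip
\noindent\textbf{Mathematics Subject Classification (MSC 2020):} 90C26, 90C17, 91G10
\end{abstract}

\section{Introduction}

In the model of Markowitz \cite{Markowitz}, a portfolio is judged by the mean and the variance of its return. Means are hard to estimate, and robust versions of the model therefore evaluate a portfolio at the least favorable mean in a given set \cite{GI}. When this set is an ellipsoid shaped by the covariance matrix, the optimal portfolios are known explicitly \cite{Pinar}.

A second concern is the number of positions, which can be limited by charging $\beta>0$ for each of them. Very small positions are then not worth holding. For penalized least squares, Nikolova \cite[Section~4]{Nikolova} shows that a nonzero entry of a global minimizer has magnitude at least $\sqrt\beta$ divided by the norm of the corresponding column. \c{S}en, Akkaya and P{\i}nar \cite{SAP} analyze the local and global minimizers of the penalized nonrobust mean-variance model.

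Akkaya, Yayla, \c{S}en and P{\i}nar \cite{AYSP} recently combined the two features. Their main structural result, \cite[Theorem~1]{AYSP}, is a lower bound on the nonzero weights of a global minimizer, and it drives the warm start of their algorithm. Its proof, the only one we know of, has two stages. The first identifies a minimizer with the solution of a support-restricted problem, takes the formula for that solution from \cite{Pinar}, shows by the KKT conditions that the return constraint is active, and bounds the variance. The second studies a two-coordinate perturbation and solves a quadratic inequality.

In this paper, we show that the theorem follows directly from one inequality: a feasible portfolio with fewer positions than a minimizer has a variance larger by at least $\beta$. We apply it to two test portfolios. Both appear in \cite{AYSP}, and the idea of closing one position and compensating in another is taken from there. What we add is the following.
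\begin{itemize}
\item We remove the first stage altogether and replace the second by one use of superadditivity and one of the triangle inequality. The resulting proof covers the full statement of \cite[Theorem~1]{AYSP} and relies on no outside result (Theorem~\ref{thm:main}).
\item As a supplement, we use a different exchange to obtain a bound of order $\sqrt\beta$, which can exceed the original one by an arbitrarily large factor (Theorem~\ref{thm:sharp}).
\item We prove a stronger form of the companion result \cite[Theorem~3]{AYSP} on return maximization by a single projection (Theorem~\ref{thm:P2}).
\end{itemize}
Section~\ref{sec:def} states the two problems. Sections~\ref{sec:P1} and~\ref{sec:P2} treat them in turn, and Section~\ref{sec:conc} concludes.

\section{Problem Definition and Notation}\label{sec:def}

Our notation follows \cite{AYSP}. Let $N\ge2$ and $\II_N=\{1,\dots,N\}$, and let $e_1,\dots,e_N$ be the standard basis of $\RR^N$. A portfolio $x\in\RR^N$ has entries $x[i]$, support $\sigma(x)=\{i:x[i]\ne0\}$, and $\norm{x}_0=\abs{\sigma(x)}$ positions. The covariance matrix $D$ is positive definite and defines the norm $\norm{x}_D=\sqrt{x^\top Dx}$. Thus $\norm{e_i}_D$ is the volatility of asset $i$, written $\sqrt{d_i[i]}$ in \cite{AYSP}.

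Given an estimated excess return vector $\ccr\in\RR^N$ and a radius $\gamma>0$, the worst-case excess return of $x$ over the ellipsoid $\{r:\norm{r-\ccr}_{D^{-1}}\le\gamma\}$ is
\[
R(x):=\ccr^\top x-\gamma\norm{x}_D .
\]
For a penalty $\beta>0$, an excess target return $\bar\ccr$ and a risk budget $T>0$, the two problems are
\begin{align}
\min_{x\in\RR^N}\ \cF_\beta(x)&:=\norm{x}_D^2+\beta\norm{x}_0
&&\text{s.t.}\quad R(x)\ge\bar\ccr, \tag{$\cP^1$}\label{P1}\\
\min_{x\in\RR^N}\ \cG_\beta(x)&:=-R(x)+\beta\norm{x}_0
&&\text{s.t.}\quad \norm{x}_D\le T. \tag{$\cP^2$}\label{P2}
\end{align}
We also write $H:=\sqrt{\ccr^\top D^{-1}\ccr}$, so that $\ccr^\top x\le H\norm{x}_D$ by the Cauchy--Schwarz inequality.

\section{Analysis of \texorpdfstring{\eqref{P1}}{P1}}\label{sec:P1}

Throughout this section we work under the two hypotheses of \cite[Section~3]{AYSP}.

\begin{assumption}\label{as:1}
The excess target return satisfies $\bar\ccr>0$.
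\end{assumption}

\begin{assumption}\label{as:2}
For every $i\in\II_N$, we have $\abs{\ccr[i]}>\gamma\norm{e_i}_D$.
\end{assumption}

For $i\in\II_N$, put
\[
a_i:=\abs{\ccr[i]}-\gamma\norm{e_i}_D>0,\qquad
b_i:=\abs{\ccr[i]}+\gamma\norm{e_i}_D,\qquad
u_i:=\frac{\operatorname{sign}(\ccr[i])}{a_i}\,e_i .
\]
The triangle inequality and the formula $R(te_i)=t\,\ccr[i]-\gamma\abs{t}\norm{e_i}_D$ give, for $x,y\in\RR^N$, $t\in\RR$ and $c\ge0$,
\begin{equation}\label{eq:R}
R(x+y)\ge R(x)+R(y),\qquad
-b_i\abs{t}\le R(te_i)\le a_i\abs{t},\qquad
R(cu_i)=c .
\end{equation}

\subsection{Global Minimizers of \texorpdfstring{\eqref{P1}}{P1}}

The constants $\rho_i$ and $\eta$ below are those of \cite{AYSP}, and the rightmost expression in \eqref{eq:main} is exactly the bound of \cite[Theorem~1]{AYSP}.

\begin{theorem}\label{thm:main}
Let $\hat x$ be a global minimizer of \eqref{P1} with support $\hat\sigma$, and set
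\[
\rho_i:=\max_{\substack{s\in\{-1,1\}\\ j\in\II_N\setminus\{i\}}}
\Bigl\lVert e_i+s\frac{b_i}{a_j}e_j\Bigr\rVert_D,
\qquad
\eta:=\min_{k\in\II_N}\frac{\bar\ccr^2\norm{e_k}_D^2}{a_k^2}.
\]
Then every $i\in\hat\sigma$ satisfies
\begin{equation}\label{eq:main}
\abs{\hat x[i]}
\ \ge\ \min\left\{\frac{\beta}{2\sqrt\eta\,\rho_i},\ \frac{\bar\ccr}{a_i}\right\}
\ \ge\ \min\left\{\frac{\sqrt{\eta+\beta}-\sqrt\eta}{\rho_i},\ \frac{\bar\ccr}{a_i}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $t=\abs{\hat x[i]}$. If $\hat\sigma=\{i\}$, then $\bar\ccr\le R(\hat x)\le a_it$. Otherwise, choose $j\in\hat\sigma\setminus\{i\}$, and put $v=\norm{\hat x}_D$ and $V=\sqrt{v^2+\beta}$. Since $\hat x$ minimizes $\cF_\beta$,
\begin{equation}\label{eq:gap}
\norm{y}_D\ge V\quad\text{for every feasible $y$ with }\norm{y}_0<\norm{\hat x}_0 .
\end{equation}
This applies to each one-asset portfolio $\bar\ccr u_k$, so $V\le\sqrt\eta$. It also applies to $y=\hat x-\hat x[i]e_i+b_it\,u_j$, which is supported in $\hat\sigma\setminus\{i\}$ and has $R(y)\ge\bar\ccr-b_it+b_it=\bar\ccr$ by \eqref{eq:R}. Hence $V\le\norm{y}_D\le v+\rho_it$, and
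\[
\beta=(V+v)(V-v)\le2\sqrt\eta\,\rho_i\,t .
\]
This proves the first inequality in \eqref{eq:main}. The second holds because $\sqrt{\eta+\beta}\le\sqrt\eta+\beta/(2\sqrt\eta)$.
\end{proof}

\begin{remark}
The argument in \cite{AYSP} starts from the equality $R(\hat x)=\bar\ccr$. This equality, the variance bound and the one-asset case are what require Propositions~1, 2 and~5 and Lemmas~1--3 of that paper. With \eqref{eq:R}, the feasibility of $\hat x$ is enough, and optimality enters only through \eqref{eq:gap}. In particular, $\hat x$ need not be optimal on its own support. For instance, if $\hat x$ is feasible and its objective value is within $\epsilon<\beta$ of the minimum, the same proof gives \eqref{eq:main} with $\beta-\epsilon$ in place of $\beta$.
\end{remark}

\begin{remark}
The proof uses neither the ellipsoid nor the inner product. Let $U$ be any nonempty compact set of excess return vectors on which no coordinate vanishes or changes sign. Put $R(x)=\min_{r\in U}r^\top x$, $a_i=\min_{r\in U}\abs{r[i]}$ and $b_i=\max_{r\in U}\abs{r[i]}$, and define $u_i$ using any $\ccr\in U$. Then \eqref{eq:R} holds, and so does Theorem~\ref{thm:main}, with an arbitrary norm in place of $\norm{\cdot}_D$.
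\end{remark}

\subsection{A Sharper Bound for \texorpdfstring{\eqref{P1}}{P1}}

The proof of the main theorem is complete, and this subsection records what more the inner product can give. As in least squares \cite{Nikolova}, a bound of order $\sqrt\beta$ appears when one moves in a direction along which the quadratic objective has no linear term. Here an exchange that preserves the nominal return is such a direction.

\begin{theorem}\label{thm:sharp}
Let $\hat x$ be a global minimizer of \eqref{P1}, and let $i\ne j$ belong to its support $\hat\sigma$. Then
\begin{equation}\label{eq:sharp}
\abs{\hat x[i]}\ \ge\ \frac{a_j\sqrt\beta}{\norm{\ccr[j]e_i-\ccr[i]e_j}_D}\ \ge\ \frac{\sqrt{\beta/2}}{\rho_i}.
\end{equation}
\end{theorem}

\begin{proof}
Define $v$ and $V$ as above, and let $w=e_i-(\ccr[i]/\ccr[j])e_j$, so that $\ccr^\top w=0$. A point $\hat x+tw$ of norm less than $v$ would be feasible and supported in $\hat\sigma$, contradicting optimality. Hence $\hat x^\top Dw=0$, and $z=\hat x-\hat x[i]w$ satisfies
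\[
\norm{z}_D^2=v^2+\hat x[i]^2\norm{w}_D^2 .
\]
Put $\Delta=\norm{z}_D-v\ge0$ and $\theta=a_j/\abs{\ccr[j]}\in(0,1)$. Since $R(z)=R(\hat x)-\gamma\Delta$, the portfolio $z+\gamma\Delta u_j$ is feasible by \eqref{eq:R}. It is supported in $\hat\sigma\setminus\{i\}$, so \eqref{eq:gap} gives $V\le v+\Delta+\gamma\Delta\norm{u_j}_D=v+\Delta/\theta$. Therefore
\[
\beta=V^2-v^2\le\frac{2v\Delta}{\theta}+\frac{\Delta^2}{\theta^2}
\le\frac{2v\Delta+\Delta^2}{\theta^2}
=\frac{\hat x[i]^2\norm{w}_D^2}{\theta^2},
\]
which is the first inequality. For the second, note that
\[
\frac{\norm{\ccr[j]e_i-\ccr[i]e_j}_D}{a_j}
\le\frac{\abs{\ccr[j]}\norm{e_i}_D+\abs{\ccr[i]}\norm{e_j}_D}{a_j}
=\norm{e_i}_D+\norm{b_iu_j}_D .
\]
By the parallelogram law, the square of the last sum is at most $\norm{e_i+b_iu_j}_D^2+\norm{e_i-b_iu_j}_D^2\le2\rho_i^2$.
\end{proof}

When $\abs{\hat\sigma}\ge2$ we have $\beta\le V^2\le\eta$, so \eqref{eq:sharp} improves on \eqref{eq:main}. The following example shows that the improvement is unbounded and that the order $\sqrt\beta$ is the right one.

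\begin{remark}
For $0<\varepsilon<1$, let $N=2$, let $D$ be the identity, and take $\ccr=(\varepsilon,1)^\top$, $\gamma=\varepsilon/2$ and $\bar\ccr=1$. Then $H=\sqrt{1+\varepsilon^2}$ and $\eta=(1-\gamma)^{-2}$. Choose $\beta=\eta-(H-\gamma)^{-2}>0$. Every feasible $x$ has $\norm{x}_D\ge(H-\gamma)^{-1}$, and $\norm{x}_D^2\ge\eta$ if it holds one asset. Hence $\cF_\beta\ge\eta+\beta$ on the feasible set, with equality at $\hat x=\ccr/(H(H-\gamma))$. As $\varepsilon\to0$, we have $\beta\sim\varepsilon^2$, $\eta\to1$, $\rho_1\to1$ and $\hat x[1]\sim\varepsilon$. For $i=1$, the first bound in \eqref{eq:sharp} is thus asymptotically exact, while both bounds in \eqref{eq:main} are asymptotic to $\varepsilon^2/2$.
\end{remark}

\section{Analysis of \texorpdfstring{\eqref{P2}}{P2}}\label{sec:P2}

For the nonzero entries of a global minimizer of \eqref{P2}, the bound of \cite[Theorem~3]{AYSP} is
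\[
\abs{\hat x[i]}\ge\min\left\{\frac{\beta}{\abs{\ccr[i]}+H\norm{e_i}_D},\ \frac{T}{\norm{e_i}_D}\right\}.
\]
Closing a position may violate the risk budget. The proof in \cite{AYSP} deals with this by showing that the budget is exhausted and then distinguishing three cases, with a fourth for one-asset portfolios. An orthogonal projection never increases risk, so it avoids all of these steps. We need only $\ccr\ne0$, which Assumption~\ref{as:2} implies.

\begin{theorem}\label{thm:P2}
Let $\ccr\ne0$, and let $\hat x$ be a global minimizer of \eqref{P2} with support $\hat\sigma$. Then every $i\in\hat\sigma$ satisfies
\[
\abs{\hat x[i]}\ge\frac{\beta}{H\norm{e_i}_D}.
\]
\end{theorem}

\begin{proof}
Let $y$ be the $D$-orthogonal projection of $\hat x$ onto the subspace of vectors supported in $\hat\sigma\setminus\{i\}$, which may be $\{0\}$. Then $\norm{y}_D\le\norm{\hat x}_D\le T$, so $y$ is feasible. The subspace contains $\hat x-\hat x[i]e_i$, so $\norm{\hat x-y}_D\le\abs{\hat x[i]}\norm{e_i}_D$. Now $\cG_\beta(\hat x)\le\cG_\beta(y)$ gives
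\[
\beta\le R(\hat x)-R(y)\le\ccr^\top(\hat x-y)\le H\,\abs{\hat x[i]}\,\norm{e_i}_D .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conc}

We have derived both componentwise bounds of \cite{AYSP}, in stronger form, by comparing a minimizer directly with sparser feasible portfolios. Neither bound depends on solving the support-restricted problems, and the one for risk minimization holds well beyond ellipsoidal uncertainty. Whether the sharper bounds improve the warm start of \cite{AYSP} in practice is a question for numerical experiments, which we have not carried out.

\begin{thebibliography}{9}

\bibitem{AYSP}
D.~Akkaya, E.~C. Yayla, B.~\c{S}en, and M.~\c{C}. P{\i}nar.
Sparsity regularized and robust mean variance portfolio selection under ellipsoidal uncertainty.
arXiv:2609.11749, 2026.

\bibitem{GI}
D.~Goldfarb and G.~Iyengar.
Robust portfolio selection problems.
\emph{Mathematics of Operations Research}, 28(1):1--38, 2003.

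\bibitem{Markowitz}
H.~Markowitz.
Portfolio selection.
\emph{The Journal of Finance}, 7(1):77--91, 1952.

\bibitem{Nikolova}
M.~Nikolova.
Description of the minimizers of least squares regularized with $\ell_0$-norm. Uniqueness of the global minimizer.
\emph{SIAM Journal on Imaging Sciences}, 6(2):904--937, 2013.

\bibitem{Pinar}
M.~\c{C}. P{\i}nar.
On robust mean-variance portfolios.
\emph{Optimization}, 2016. doi:10.1080/02331934.2015.1132216.

\bibitem{SAP}
B.~\c{S}en, D.~Akkaya, and M.~\c{C}. P{\i}nar.
Sparsity penalized mean--variance portfolio selection: analysis and computation.
\emph{Mathematical Programming}, pages 281--318, 2025. doi:10.1007/s10107-024-02161-5.

\end{thebibliography}

\end{document}
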